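\documentclass[11pt,a4paper]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\DC}{\mathrm{DC}}
\newcommand{\one}{\mathbf{1}}

\title[Optimal model-free estimation of the mixing coefficient]{Identifiability and optimal model-free estimation of the mixing coefficient of spatial max-mixture models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A max-mixture process combines a max-stable process and an inverted max-stable process with weights $a$ and $1-a$. Abu-Awwad, Maume-Deschamps and Ribereau estimated $a$ from $F^\lambda$-madograms, with no model for either component, and obtained consistency under two unproved injectivity hypotheses. These hypotheses cannot hold as stated, and we replace them by a theorem. At any pair of sites where the inverted component is neither independent nor completely dependent, any $18$ exponents $\lambda\ge1$ identify $a$, as does almost every choice of $7$, whereas no choice of $3$ does so for all models. We deduce that a penalized madogram criterion is strongly consistent, under a condition that no method can dispense with, and asymptotically normal. It also attains the exact minimax rate $(\log N/\sqrt N)^{\eta}$ over $a\in[0,1]$, without knowledge of the coefficient of tail dependence $\eta$ of the inverted component.
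\end{abstract}

\maketitle

\section{Introduction}

Max-stable processes are the standard models for spatial maxima \citep{dehaan}. Their joint tails are rigid: the values at two sites are either asymptotically dependent or exactly independent. To allow for intermediate behaviour, \citet{wt} defined the max-mixture process
\begin{equation}\label{eq:mm}
Z(s)=\max\{aX(s),(1-a)Y(s)\},\qquad a\in[0,1].
\end{equation}
Here $X$ is max-stable and $Y$ is an independent inverted max-stable process. The mixing coefficient $a$ is the weight of the max-stable part, and it is regarded as difficult to estimate \citep{hw}.

Most work on $a$ assumes parametric models for both $X$ and $Y$. Pairwise likelihoods are used by \citet{wt} and \citet{bgt}, and for testing by \citet{amr17}. \citet{ahmed} use least squares on the $F$-madogram and prove consistency if the madogram identifies the parameters. The rank-based theory of \citet{lev} covers max-mixtures, but it concerns the shape of the leading term of the joint tail and not $a$.

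The closest work is \citet{amr18}; see also the related article \citet{amr20}. They compute the $F^\lambda$-madogram of $Z$ and observe that it involves $X$ and $Y$ only through their extremal coefficients $\theta_X$ and $\theta_Y$. This leads them to a model-free least squares criterion for $a$, and we take that idea from them. Theorem 3.3 of their 2018 paper gives convergence in probability, with no rate, under two injectivity hypotheses $I_1$ and $I_2$ which they leave open. As stated, both hypotheses are false (Remark \ref{rem:I}).

In this paper we modify their criterion and prove the following, with no injectivity hypothesis.
\begin{itemize}
\item If $a<1$ and $1<\theta_Y<2$ at one pair of sites, finitely many madograms at that pair determine $a$ (Proposition \ref{prop:id}). If there is no such pair, the observations are max-stable and no method can recover $a$ (Proposition \ref{prop:nec}).
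\item The estimator is strongly consistent. For $0<a<1$ and data without ties between sites, it is asymptotically normal at rate $\sqrt N$, where $N$ is the number of replicates (Theorem \ref{thm:main}).
\item With $b=1-a$, and $\theta_Y$ in a compact subset of $(1,2)$, its root mean square error is at most of order
\[
\min\bigl\{b,\ b^{1-\theta_Y}\log(e/b)/\sqrt N\bigr\}+1/N,
\]
uniformly in $a\in[0,1]$. The worst case is of order $(\log N/\sqrt N)^{1/\theta_Y}$. No estimator improves on this rate, including the logarithm (Theorem \ref{thm:low}).
\end{itemize}

Section \ref{sec:models} recalls the models. Section \ref{sec:mado} contains the identifiability result, the criterion and the main theorem. Section \ref{sec:opt} proves optimality, and Section \ref{sec:concl} concludes. The analytic and probabilistic lemmas are proved in the appendices.

\section{Models for spatial extremes}\label{sec:models}

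We fix sites $s_1,\dots,s_K\in\R^d$ and a nonempty set $\HH$ of pairs $h=(s,s')$ of distinct sites. Stationarity and isotropy are allowed but not assumed. We write $F(z)=e^{-1/z}$ for the unit Fr\'echet distribution function.

\subsection{Max-stable processes}
Let $X$ be max-stable with margins $F$. Its extremal coefficient $\theta_X(h)\in[1,2]$ is defined by
\[
\PP(X(s)\le z,\,X(s')\le z)=F(z)^{\theta_X(h)}.
\]
The value $1$ means that $X(s)=X(s')$ almost surely, and the value $2$ means independence. An example is the copula of \citet{mo},
\begin{equation}\label{eq:mo}
C_x(u_1,u_2)=\min(u_1,u_2)\max(u_1,u_2)^{x-1},\qquad 1<x<2,
\end{equation}
whose extremal coefficient is $x$. It is the copula at $(s,s')$ of the stationary isotropic storm process whose storms are indicators of balls of a suitable fixed radius. The number $2-x$ is then the relative overlap of the balls centred at $s$ and $s'$.

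Extending the $F$-madogram of \citet{cnp}, \citet{bbl} defined the $F^\lambda$-madogram of a process $Z$ with margins $F$:
\[
\nu_{F^\lambda}(h)=\E\,Q_\lambda(U_h),\qquad Q_\lambda(u_1,u_2)=\tfrac12|u_1^\lambda-u_2^\lambda|,\qquad U_h=\bigl(F(Z(s)),F(Z(s'))\bigr).
\]

\subsection{Hybrid models}
An inverted max-stable process $Y$ is defined by $F(Y)=1-F(Y')$, where $Y'$ is max-stable with margins $F$. We write $\theta_Y$ for $\theta_{Y'}$. The coefficient of tail dependence of $Y$ is $\eta=1/\theta_Y$.

Let $Z$ be given by \eqref{eq:mm}, and put $b=1-a$ throughout. Let $C_X$ and $C_{Y'}$ be the copulas of $X$ and $Y'$ at $(s,s')$. By independence, with $w_i=1-e^{-bt_i}$,
\begin{equation}\label{eq:biv}
\PP\bigl(Z(s)\le 1/t_1,\ Z(s')\le 1/t_2\bigr)=C_X(e^{-at_1},e^{-at_2})\,\{1-w_1-w_2+C_{Y'}(w_1,w_2)\}.
\end{equation}
We call the pair $h$ \emph{informative} if $a<1$ and $1<\theta_Y(h)<2$. For instance, if $a<1$ and $Y'$ is a Smith process, or a Brown--Resnick process with positive variogram, then every pair is informative.

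\begin{prop}\label{prop:nec}
If no pair of sites is informative, then $(Z(s_1),\dots,Z(s_K))$ is max-stable. It therefore has the same law as in a model with mixing coefficient $1$.
\end{prop}

\begin{proof}
We may assume $a<1$. Any two of the $Y'(s_i)$ are almost surely equal or independent. Pairwise independent components of a max-stable vector are mutually independent \citep[Section 5.5]{res}. So the sites split into groups, with $Y'$ constant on each group and independent across groups. The same then holds for $Y$. Hence, at the sites, $Z$ has the law of the max-stable process $\max\{aX,bY'\}$.
\end{proof}

\section{$F^\lambda$-madograms and selection of the mixing coefficient}\label{sec:mado}

Let $\Lambda\subset[1,\infty)$ be a set of $m$ exponents. We equip $\R^\Lambda$ with the inner product $\langle f,g\rangle=m^{-1}\sum_\lambda f_\lambda g_\lambda$ and its norm $|\cdot|$. For a function $H$ on $(0,\infty)$, put
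\[
\LL_\mu H=\Bigl(\lambda\int_0^\infty e^{-(\lambda+\mu)t}H(t)\,dt\Bigr)_{\lambda\in\Lambda}.
\]
We describe the pair $h$ by the parameter
\[
p_h=(b,\tau_h,\theta_Y(h)),\qquad \tau_h=a\theta_X(h)+b\theta_Y(h)\in[1,2].
\]
So that $\tau_h$ is never a boundary point, we work on $\Theta=[0,1]\times[\frac12,3]\times[1,2]$. For $p=(b,\tau,y)\in\Theta$, set $\gamma=\tau-by$ and
\[
D_y(v)=2v-1+(1-v)^y,\qquad S_p(t)=e^{-\gamma t}D_y(e^{-bt}),\qquad M(p)=\LL_0S_p .
\]
By \eqref{eq:biv}, the larger coordinate of $U_h$ is at most $e^{-t}$ with probability $S_{p_h}(t)$. Since $Q_\lambda(u)=\max(u_1,u_2)^\lambda-(u_1^\lambda+u_2^\lambda)/2$, we get
\begin{equation}\label{eq:mado}
\nu(h):=(\nu_{F^\lambda}(h))_{\lambda\in\Lambda}=\Phi(p_h),\qquad \Phi(p):=\Bigl(\frac{\lambda}{1+\lambda}\Bigr)_{\lambda\in\Lambda}-M(p).
\end{equation}
This is Proposition 3.1 of \citet{amr18}, written as a Laplace transform.

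Since $0<D_y(v)\le v$ on $(0,1]$, we have $S_p(t)\le e^{t/2}$, so $M$ is continuous on $\Theta$. The substitution $s=bt$ shows that its coordinates are real analytic in $(p,\lambda)$ near every point with $b>0$. We call $p$ \emph{regular} if $b>0$ and $1<y<2$. Otherwise $p$ is \emph{degenerate}, and then $S_p(t)=e^{-\tau t}$.

\begin{remark}\label{rem:I}
Hypothesis $I_1$ of \citet{amr18} requires that, for every $a\in[0,1]$, two madograms determine $(\theta_X,\theta_Y)\in[1,2]^2$. This fails at $a=0$ and $a=1$. It also fails for every $a\in[\frac12,1)$, because $(1/a,1)$ and $(1,2)$ both give $S_p(t)=e^{-(2-a)t}$. Hypothesis $I_2$ requires that one madogram, known at all lags, determine $a$. It fails whenever $Y$ is constant in space, since $Z$ is then max-stable.
\end{remark}

For $j=1,2$, let $g_j(s)=(e^s-1)^j\log(1-e^{-s})$. We call $\Lambda$ \emph{admissible} if the following hold at every regular $p=(b,\tau,y)\in\Theta$.
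\begin{itemize}
\item[(A1)] If $p'\in\Theta$ and $M(p')=M(p)$, then $p'=p$.
\item[(A2)] The differential of $M$ at $p$ has rank $3$.
\item[(A3)] For $j=1,2$, the vectors $\LL_\tau t$, $\LL_\tau t^y$, $\LL_\tau g_j(b\,\cdot)$ are linearly independent.
\end{itemize}
Admissibility is a property of the exponents alone, which the statistician chooses.

\begin{prop}\label{prop:id}\leavevmode
\begin{itemize}
\item[(a)] Every $\Lambda$ with $m\ge18$ is admissible.
\item[(b)] If $m\ge7$, Lebesgue almost every $\Lambda$ is admissible. If $m\ge4$ and a regular $p$ is given, almost every $\Lambda$ satisfies {\rm(A1)} and {\rm(A2)} at $p$.
\item[(c)] If $m=3$, there are two triples $(a,\theta_X,\theta_Y)\in(0,1)\times(1,2)^2$ with different values of $a$ and the same three madograms. The first triple also fails to be identified by every set of three exponents close enough to $\Lambda$.
\end{itemize}
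\end{prop}

The proof is in Appendix A. Part (c) applies to the exponents $1$, $1.5$, $3$ recommended by \citet{amr18}. It also shows that the number $4$ in (b) is optimal.

We can now define the criterion. Let $Z_1,\dots,Z_N$, with $N\ge4$, be independent copies of $Z$ observed at the sites. Let $R_i(s)$ be the rank of $Z_i(s)$ among $Z_1(s),\dots,Z_N(s)$, and put
\[
\widehat\nu(h)=\Bigl(\frac1N\sum_{i=1}^NQ_\lambda\Bigl(\frac{R_i(s)}{N+1},\frac{R_i(s')}{N+1}\Bigr)\Bigr)_{\lambda\in\Lambda}.
\]
Only ranks are used, so the data may have arbitrary unknown continuous margins. Given weights $\omega(h)>0$ with sum $1$, define
\begin{align}
\DC(a)&=\sum_{h\in\HH}\omega(h)\rho_h(1-a),\qquad \rho_h(b)=\min_{\frac12\le\tau\le3,\ 1\le y\le2}|\widehat\nu(h)-\Phi(b,\tau,y)|^2,\notag\\
\widehat a&\in\operatorname*{arg\,min}_{0\le a\le1}\Bigl\{\DC(a)+\frac8N\log\bigl(1+N(1-a)\bigr)\Bigr\}.\label{eq:est}
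\end{align}
Any measurable minimizer may be taken. We write $\widehat b=1-\widehat a$, and $\widehat p_h$ for a point $(\widehat b,\tau,y)$ that attains $\rho_h(\widehat b)$.

There are three changes from the criterion of \citet{amr18}: all exponents are fitted at once, the range of $\tau$ is enlarged, and there is a penalty. Without the penalty the value $a=1$ would never be strictly preferred, because the choice $y=2$ gives $\DC(a)\le\DC(1)$ for all $a$.

Let $a_0$ be the true coefficient and $b_0=1-a_0$. Put $a^*=a_0$ if $\HH$ contains an informative pair, and $a^*=1$ otherwise. Finally, let
\[
r_N(b,y)=\min\Bigl\{b,\ \frac{b^{1-y}\log(e/b)}{\sqrt N}\Bigr\},\qquad r_N(0,y)=0.
\]

\begin{theorem}\label{thm:main}
Let $Z$ be any max-mixture process \eqref{eq:mm}. Let $\Lambda$ be admissible, for example any set of $18$ exponents in $[1,\infty)$.
\begin{itemize}
\item[(i)] Almost surely, $\widehat a\to a^*$, and $\widehat p_h\to p_h$ for every informative $h\in\HH$. If $a^*=1$, then $\E(1-\widehat a)^2\le3/N^2$.
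\item[(ii)] Suppose that $\HH$ contains an informative pair. Then $\widehat a-a_0=O_\PP(N^{-1/2})$. If also $\PP(Z(s)=Z(s'))=0$ for the informative pairs in $\HH$, then
\[
\sqrt N(\widehat a-a_0)\xrightarrow{d}\begin{cases}G&\text{if }a_0>0,\\ \max(G,0)&\text{if }a_0=0,\end{cases}
\]
where $G$ is centred normal with the variance given in \eqref{eq:var}.
\item[(iii)] Let $1<y_-<y_+<2$. There is a constant $C$, depending only on $y_\pm$, $\Lambda$ and $\min_h\omega(h)$, with the following property. If $y=\theta_Y(h)\in[y_-,y_+]$ for some $h\in\HH$, then for all $a_0\in[0,1]$ and $N\ge4$,
\[
\{\E(\widehat a-a_0)^2\}^{1/2}\le C\{r_N(1-a_0,y)+1/N\}.
\]
\end{itemize}
For any given $Z$, parts {\rm(i)} and {\rm(ii)} also hold for almost every choice of four exponents.
\end{theorem}

Suppose $\HH$ contains all pairs. Then (i) and Proposition \ref{prop:nec} show that $a^*$ is the largest mixing coefficient compatible with the law of the data. It differs from $a_0$ only when the model cannot be distinguished from a max-stable one.

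The proof uses four lemmas. The first is proved in Appendix A, the next two in Appendix B, and the last in Appendix C.

\begin{lemma}\label{lem:elem}
Let $m\ge3$ and $\mu>0$. Then $M(p)\ne\LL_\mu1$ for every regular $p$. Moreover, for $0<b\le1$, $j\in\{1,2\}$ and distinct $y,y'\in(1,2]$, the map $\LL_\mu$ sends each of the families
\[
\{t,\,g_j(bt)\},\qquad\{t,\,t^y,\,t^{y'}\},\qquad\{t,\,t^y,\,t^y\log t\},\qquad\{t,\,t^y,\,t\log t\}
\]
to linearly independent vectors.
\end{lemma}

\begin{lemma}\label{lem:exp}
Let $p_n=(b_n,\tau_n,y_n)\in\Theta$ converge to a degenerate point $(b,\tau,y)$. Then there are $\mu_n\to\tau$ such that
\[
M(p_n)=\LL_{\mu_n}1+\sigma_n\{\LL_\tau\varphi+o(1)\},
\]
where
\[
(\sigma_n,\varphi(t))=\begin{cases}(y_n-y,\ g_y(bt))&\text{if }b>0,\ y\in\{1,2\},\\ (b_n^{y_n}-b_n^2,\ t^y)&\text{if }b=0,\ y>1,\\ ((y_n-1)b_n^{y_n},\ t\log t)&\text{if }b=0,\ y=1.\end{cases}
\]
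\end{lemma}

\begin{lemma}\label{lem:stab}
Let $\Lambda$ be admissible and $1<y_-<y_+<2$. There are $c_0,C_0>0$ with the following property. Let $p,p'\in\Theta$ with $b>0$ and $y\in[y_-,y_+]$, and suppose that $\Delta:=|M(p)-M(p')|\le c_0b^y$. Then $b'>0$ and
\[
|\log(b'/b)|\le C_0\,b^{-y}\log(e/b)\,\Delta .
\]
\end{lemma}

\begin{lemma}\label{lem:emp}
Put $\varepsilon_h=\widehat\nu(h)-\nu(h)$ and $\xi=\{N\sum_h\omega(h)|\varepsilon_h|^2\}^{1/2}$. Then $\E e^{\xi^2/4}\le3$.

If $\PP(Z(s)=Z(s'))=0$, then $\varepsilon_h=N^{-1}\sum_i\psi_h(U_{h,i})+o_\PP(N^{-1/2})$. Here $U_{h,i}$ is the $i$th copy of $U_h=(U_1,U_2)$, and $\psi_h$ is the bounded centred function with coordinates
\[
\psi_{h,\lambda}(u)=Q_\lambda(u)-\nu_{F^\lambda}(h)+\sum_{j=1}^2\E\bigl[\partial_jQ_\lambda(U_h)(\one\{u_j\le U_j\}-U_j)\bigr].
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $b^*=1-a^*$. For every $h\in\HH$ we have $\nu(h)=\Phi(b^*,\tau_h,\theta_Y(h))$. Indeed, either $b^*=b_0$, or $b^*=0$ and all the $p_h$ are degenerate. Hence $N\DC(a^*)\le\xi^2$, and \eqref{eq:est} gives
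\begin{equation}\label{eq:basic}
N\DC(\widehat a)+8\log\frac{1+N\widehat b}{1+Nb^*}\le\xi^2 .
\end{equation}
In particular, by Lemma \ref{lem:emp},
\begin{equation}\label{eq:up}
\widehat b\le(b^*+1/N)e^{\xi^2/8},\qquad \E\widehat b^{\,2}\le3(b^*+1/N)^2 .
\end{equation}
If $h$ is informative, then (A1) and (A2) at $p_h$, with the compactness of $\Theta$, give a constant $C_h$ such that
\begin{equation}\label{eq:inv}
\|p-p_h\|\le C_h|\Phi(p)-\Phi(p_h)|\qquad\text{for all }p\in\Theta.
\end{equation}

\emph{Part (i).} We have $\PP(\xi^2>6\log N)\le3N^{-3/2}$. So almost surely $\xi^2\le6\log N$ for large $N$. If $a^*=1$, both claims follow from \eqref{eq:up}. Otherwise \eqref{eq:basic} gives $\DC(\widehat a)\to0$. Then $\Phi(\widehat p_h)\to\Phi(p_h)$, and \eqref{eq:inv} applies.

\emph{Part (ii).} Here $\widehat b\to b_0>0$, so the logarithm in \eqref{eq:basic} tends to $0$ and $\DC(\widehat a)=O_\PP(1/N)$. By \eqref{eq:inv}, $\widehat a-a_0=O_\PP(N^{-1/2})$. We now expand the criterion at $b=b_0-u/\sqrt N\in[0,1]$, uniformly for bounded $u$.

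Let $h$ be informative. Let $\Pi_h$ be the projection onto the orthogonal complement of $\partial_\tau\Phi(p_h)$ and $\partial_y\Phi(p_h)$. Put $d_h=-\Pi_h\partial_b\Phi(p_h)$, which is nonzero by (A2). By \eqref{eq:inv}, the minimizers in $\rho_h(b)$ lie within $O_\PP(N^{-1/2})$ of the interior point $(\tau_h,\theta_Y(h))$. A Taylor expansion therefore gives
\[
N\rho_h(b)=|\sqrt N\,\Pi_h\varepsilon_h-ud_h|^2+o_\PP(1).
\]

Let $h$ be uninformative. We claim that
\begin{equation}\label{eq:dist}
\min(y-1,2-y)\le C|M(b,\tau,y)-\LL_{\tau_h}1|\qquad\text{on }\Theta\cap\{b\ge b_0/2\}.
\end{equation}
If not, there is a sequence $p_n\to(b,\tau,y)$ that violates \eqref{eq:dist} with $C=n$. By Lemma \ref{lem:elem} the limit is degenerate, so $y\in\{1,2\}$ and $\tau=\tau_h$. Lemma \ref{lem:exp} gives
\[
M(p_n)-\LL_\tau1=(\tau-\mu_n)\{\LL_\tau t+o(1)\}+(y_n-y)\{\LL_\tau g_y(b\,\cdot)+o(1)\}.
\]
By Lemma \ref{lem:elem} this has norm at least $c|y_n-y|$, a contradiction.

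Now $\rho_h(b)\le|\varepsilon_h|^2$ for every $b$. So for $b\ge b_0/2$, \eqref{eq:dist} shows that every minimizer has $\min(y-1,2-y)\le2C|\varepsilon_h|$. The derivative $\partial_b\Phi$ is smooth and vanishes at $y=1$ and $y=2$. It follows that $\rho_h^{1/2}$ is Lipschitz on $[b_0/2,1]$ with constant $O(|\varepsilon_h|)$. Hence
\[
N|\rho_h(b)-\rho_h(b_0)|=O(N|\varepsilon_h|^2|b-b_0|)=o_\PP(1).
\]

The penalty, multiplied by $N$, varies by $o(1)$. Thus $N$ times the criterion equals $J(u-G_N)^2+o_\PP(1)$ plus a term free of $u$. Here, with sums over the informative pairs,
\[
J=\sum\omega(h)|d_h|^2>0,\qquad G_N=J^{-1}\sum\omega(h)\langle d_h,\sqrt N\varepsilon_h\rangle .
\]
If $a_0>0$, every bounded $u$ is eventually feasible, so $\sqrt N(\widehat a-a_0)=G_N+o_\PP(1)$. If $a_0=0$, the constraint is $u\ge0$, so $\sqrt N\widehat a=\max(G_N,0)+o_\PP(1)$. By Lemma \ref{lem:emp}, $G_N$ converges in law to a centred normal variable with variance
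\begin{equation}\label{eq:var}
J^{-2}\operatorname{Var}\Bigl(\sum\omega(h)\langle d_h,\psi_h(U_h)\rangle\Bigr).
\end{equation}

So far we have used only $m\ge3$ and (A1), (A2) at the finitely many regular $p_h$. The last assertion of the theorem therefore follows from Proposition \ref{prop:id}(b).

\emph{Part (iii).} Here $b^*=b_0$, which we denote by $b$. If $r_N(b,y)=b$, the bound follows from \eqref{eq:up}. Otherwise put $A=b^y\sqrt N$ and $\varrho=\log(e/b)/A<1$, so that $r_N(b,y)=b\varrho$. We have $A\ge\frac18\log N$. Indeed, $A\ge\log(e/b)$ gives this when $b\le N^{-1/8}$, and $A\ge N^{1/4}$ otherwise.

Let $\ell=|\log(\widehat b/b)|\in[0,\infty]$ and $\Delta=|M(\widehat p_h)-M(p_h)|$. By \eqref{eq:basic} and the triangle inequality,
\begin{equation}\label{eq:Delta}
\sqrt{N\omega(h)}\,\Delta\le2\xi+\sqrt{8\min\{\ell,\log(1+N)\}} .
\end{equation}
So there are $c_1>0$ and $N_0$ such that $\Delta\le c_0b^y$ on the event $\Omega=\{\xi\le c_1A\}$, for $N\ge N_0$. On $\Omega$, Lemma \ref{lem:stab} and \eqref{eq:Delta} show that $\ell$ is finite and that $\ell\le C\varrho(\xi+\sqrt\ell)$. As $\varrho<1$, this gives $\ell\le C'\varrho(1+\xi)$. Therefore
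\[
|\widehat b-b|\le b\ell e^\ell\le C'b\varrho\,(1+\xi)e^{C'(1+\xi)}\qquad\text{on }\Omega .
\]
By Lemma \ref{lem:emp}, the right-hand side has $L^2$ norm $O(b\varrho)$. Also $\PP(\Omega^c)\le3e^{-c_1^2A^2/4}=O(N^{-2})$ and $|\widehat b-b|\le1$. This proves the bound for $N\ge N_0$. Smaller $N$ are covered by the term $C/N$.
\end{proof}

\begin{remark}
We always have $N\DC(a_0)\le\xi^2$. Hence $\{a:\DC(a)\le4\log(3/\alpha)/N\}$ is a confidence set for $a_0$ of level at least $1-\alpha$, for every model and every $N\ge4$.
\end{remark}

\section{Optimality study}\label{sec:opt}

Fix $1<y_-<y_+<2$. Let $\mathcal M$ be the class of all max-mixture models on the $K$ sites with $\theta_Y(h)\in[y_-,y_+]$ for at least one $h\in\HH$. In this section an estimator $\check a$ is any measurable function of the full sample. It may use the margins and the values $y_\pm$.

\begin{theorem}\label{thm:low}
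There is $c>0$, depending only on $y_\pm$, with the following property. For all $N\ge1$, $b\in(0,\frac1{10}]$ and $y\in[y_-,y_+]$, there are two models in $\mathcal M$, the first with $a=1-b$ and $\theta_Y(h)=y$, such that every estimator satisfies $\E|\check a-a|\ge c\,r_N(b,y)$ in one of them. Consequently, as $N\to\infty$,
\begin{equation}\label{eq:minimax}
\inf_{\check a}\ \sup_{\mathcal M}\ \{\E(\check a-a)^2\}^{1/2}\asymp\Bigl(\frac{\log N}{\sqrt N}\Bigr)^{1/y_+}.
\end{equation}
The estimator \eqref{eq:est}, with $\Lambda$ admissible, attains this rate for all $y_\pm$ simultaneously. If $K=2$, both models can be taken stationary and isotropic.
\end{theorem}

The idea is that, for small $b$, the data mainly reveal $b^y$, and an error in $y$ is multiplied by $\log(1/b)$ when one solves for $b$. A similar logarithm arises for the scale parameter of a Pareto tail \citep{hallw}. We use Le Cam's two-point method \citep[Chapter 2]{tsy}.

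\begin{proof}
\emph{Step 1: the models.} Fix $h=(s,s')\in\HH$. At all other sites, let $X$ and $Y$ be independent of everything else, so that these sites carry no information. For $0\le b\le\frac15$, give $X$ and $Y'$ the copulas $C_x$ and $C_y$ of \eqref{eq:mo} at $h$, where $x\in(1,2)$ solves $a(x-1)+b=\frac12$. For $K=2$, such models are realized by the storm processes of Section \ref{sec:models}.

Let $P_{b,y}$ be the law of $(1/Z(s),1/Z(s'))$. It is symmetric. Put $q=b^y$ and $T_i=\int_0^{t_i}e^{-bu}du$. By \eqref{eq:biv}, its survival function for $t_1\le t_2$ is
\[
\bar F(t_1,t_2)=e^{-t_1/2-t_2}(1+\kappa),\qquad \kappa=e^{b(t_1+t_2)}\,T_1\,(qT_2^{y-1}-b^2T_2).
\]
The law has density $\partial_1\partial_2\bar F$ on $\{t_1<t_2\}$ and density $(\partial_1-\partial_2)\bar F(t,t)$ on the diagonal. For $b=0$ we get a law $P_0$ with densities $\frac12e^{-t_1/2-t_2}$ and $\frac12e^{-3t/2}$. Hence
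\begin{equation}\label{eq:dens}
f:=\frac{dP_{b,y}}{dP_0}=\begin{cases}1+\kappa-2\partial_1\kappa-\partial_2\kappa+2\partial_1\partial_2\kappa&\text{if }t_1<t_2,\\ 1+\kappa+2\partial_1\kappa-2\partial_2\kappa&\text{if }t_1=t_2.\end{cases}
\end{equation}
The absolutely continuous part of $C_y$ has density $(y-1)\max(u_1,u_2)^{y-2}\ge y-1$. Replacing $C_y$ by the independence copula turns $P_{b,y}$ into $P_0$. Therefore $f\ge y_--1$.

\emph{Step 2: a path along which the law moves slowly.} Keep $q>0$ fixed and let $y\in[y_-,y_+]$ vary, with $b=q^{1/y}\le\frac15$. A dot denotes the derivative along this path. We have $\dot b=b\log(1/b)/y\le1$, and $b^2+b\dot b\le Cq$ because $y_+<2$. Also
\[
\frac{t_i}{1+t_i}\le T_i\le t_i,\qquad T_1\le T_2,\qquad \partial_iT_i=e^{-bt_i},\qquad|\partial_bT_i|\le t_iT_i .
\]
Put $B(t)=Cq(1+t)^C(1+|\log t|)e^{2t/5}$ with $C$ large. Differentiating $\kappa$ gives
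\[
|\dot\kappa|+|\partial_1\dot\kappa|+|\partial_2\dot\kappa|\le B(t_2),\qquad|\partial_1\partial_2\dot\kappa|\le t_2^{y-2}B(t_2).
\]
Insert these bounds in \eqref{eq:dens} and integrate over $t_1\in(0,t_2)$. Since $y_->1$,
\[
\int\dot f^2\,dP_0\le C\int_0^\infty(1+t+t^{2y-3})B(t)^2e^{-t}\,dt\le C'q^2 .
\]
Together with $f\ge y_--1$, this shows that two points of the path satisfy
\begin{equation}\label{eq:chi}
\chi^2(P_{b',y'},P_{b,y})\le Cq^2(y'-y)^2 .
\end{equation}

\emph{Step 3: the two points.} Let $b\le\frac1{10}$, $L=\log(e/b)$ and $\delta=c_2\min\{1/L,\,1/(q\sqrt N)\}$. For small $c_2$ we can choose $y'=y\pm\delta\in[y_-,y_+]$. Put $b'=q^{1/y'}$. Then
\[
\delta L/4\le|\log(b'/b)|=\delta\log(1/b)/y'\le c_2 .
\]
So for small $c_2$ the path stays in $\{b\le\frac15\}$, and $|b'-b|\ge b\delta L/8=c_2r_N(b,y)/8$.

By \eqref{eq:chi}, the Kullback--Leibler divergence between the two sample laws is at most $Cc_2^2\le\frac12$. By Pinsker's inequality, their total variation distance is at most $\frac12$. The two risks of any estimator therefore sum to at least $|b'-b|/2$. This proves the first claim.

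Finally, let $b_N=(\log N/\sqrt N)^{1/y_+}$. Both terms in the minimum defining $r_N(b_N,y_+)$ are of order $b_N$, which gives the lower bound in \eqref{eq:minimax}. The first term increases with $b$, the second decreases, and $r_N(b,y)\le r_N(b,y_+)$. Hence $\sup_{b,y}r_N(b,y)=O(b_N)$, and Theorem \ref{thm:main}(iii) gives the upper bound.
\end{proof}

\section{Conclusion}\label{sec:concl}

The mixing coefficient of a max-mixture can be recovered from finitely many $F^\lambda$-madograms, with no model for either component, unless the observed vector is itself max-stable. The rate is $N^{-1/2}$ for fixed $a<1$. It deteriorates near $a=1$, and this is a feature of the problem and not of the madogram.

We do not claim that the numbers $18$ and $7$ are minimal. The constants in the risk bound are not explicit, the penalty constant is conservative, and we have not studied finite-sample performance numerically. For $K>2$, the models in our lower bound are not required to be stationary.

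\appendix

\section{Proofs of Lemma \ref{lem:elem} and Proposition \ref{prop:id}}

We use three classical facts. See \citet{karlin} for the third, and \citet{khov} for the method of counting zeros by repeated differentiation.

\begin{itemize}
\item[(Z1)] A nonzero function $\sum_iP_i(t)e^{\mu_it}$, with real $\mu_i$ and real polynomials $P_i$, has fewer than $\sum_i(1+\deg P_i)$ real zeros, counted with multiplicity.
\item[(Z2)] Let $\mathcal D$ be a product of $k$ operators $\partial+\mu_i$ with real $\mu_i$, and let $H\not\equiv0$ be smooth on an interval. If $\mathcal DH$ vanishes identically or has at most $n$ zeros, then $H$ has at most $n+k$ zeros.
\item[(Z3)] If $H$ is continuous on $(0,\infty)$ and has at most $m-1$ zeros there, then $\LL_\mu H\ne0$, provided the integrals converge absolutely.
\end{itemize}
The first two follow from Rolle's theorem. For (Z3), let $H$ change sign at $k\le m-1$ points. Choose a nonzero combination of $k+1$ of the functions $e^{-\lambda t}$ that vanishes at these points. By (Z1) it changes sign exactly there, so its product with $e^{-\mu t}H$ has nonzero integral.

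For $1<y<2$, the binomial series gives
\begin{equation}\label{eq:series}
S_p(t)=\sum_{k\ge1}\pi_ke^{-(\gamma+kb)t},\qquad\pi_1=2-y>0,\qquad\pi_k=(-1)^k\binom yk>0\quad(k\ge2).
\end{equation}

\begin{proof}[Proof of Lemma \ref{lem:elem}]
For regular $p$, \eqref{eq:series} shows that $\log S_p(t)+\mu t$ is strictly convex. It vanishes at $0$, so it has at most one positive zero. Next,
\[
g_1(s)=-1+\sum_{k\ge1}\frac{e^{-ks}}{k(k+1)},\qquad -g_2(s)=e^s-\frac32+\sum_{k\ge1}\frac{2e^{-ks}}{k(k+1)(k+2)}.
\]
Both are strictly convex and vanish at $0$. So a nontrivial combination of $t$ and $g_j(bt)$ has at most one positive zero. For the other families, (Z1) in the variable $\log t$ gives at most two zeros. In each case (Z3) concludes.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:id}(a)]
By (Z3), it suffices to bound the relevant numbers of positive zeros by $17$.

\emph{Condition {\rm(A1)}.} Lemma \ref{lem:elem} deals with degenerate $p'$. Let $p\ne p'$ both be regular, and put $H=S_p-S_{p'}$. The first two terms of \eqref{eq:series} determine $p$, so $H\not\equiv0$. By symmetry assume $\gamma+b\le\gamma'+b'$. Put $v=e^{-bt}$, $v'=e^{-b't}$ and
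\[
\mathcal D=(\partial+\gamma)(\partial+\gamma+b)(\partial+\gamma')(\partial+\gamma'+b'),\qquad f_1=\mathcal DS_p,\qquad f_2=\mathcal DS_{p'} .
\]
Suppose that $H$ has $n$ distinct positive zeros. The function $e^{\gamma t}H(t)$ also tends to $0$ at $0$ and at $\infty$. So $(\partial+\gamma)H$ has at least $n+1$ positive zeros, and $f_1-f_2$ has at least $n-2$.

The operator $\mathcal D$ annihilates the first term of the series for $S_{p'}$. It multiplies every other term by a positive number, since $\gamma'+2b'$ exceeds each of $\gamma$, $\gamma+b$, $\gamma'$, $\gamma'+b'$. Thus $f_2>0$. Next,
\[
(\partial+\gamma)(\partial+\gamma+b)S_p=b^2y(y-1)e^{-(\gamma+2b)t}(1-v)^{y-2}.
\]
Differentiating further, we find
\[
f_1=e^{-(\gamma+2b)t}(1-v)^{y-4}P_1(v),\qquad\partial f_1=e^{-(\gamma+2b)t}(1-v)^{y-5}R_1(v),
\]
where $P_1$ and $R_1$ are polynomials of degrees at most $2$ and $3$. The same holds for $f_2$, with $p'$, $v'$ and polynomials $P_2$, $R_2$. Hence $\partial(f_1/f_2)$ is a positive function times
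\[
W(t)=R_1(v)(1-v')P_2(v')-R_2(v')(1-v)P_1(v).
\]
This is a combination of the sixteen exponentials $v^iv'^j$, $0\le i,j\le3$, and $W(0)=0$.

If $W\not\equiv0$, it has at most $14$ positive zeros by (Z1). Then $f_1/f_2-1$ has at most $15$, and $n\le17$. If $W\equiv0$, then $\mathcal DH$ is a constant multiple of $f_2$, and $n\le4$ by (Z2).

\emph{Condition {\rm(A2)}.} Use the coordinates $(b,\gamma,y)$, and put $s=bt$ and $w=1-e^{-s}$. A nontrivial combination of the partial derivatives of $S_p$ equals $e^{-\gamma t}H$, where
\[
H=s\{\alpha_1(1-2w+w^y)+\alpha_2(1-w)(yw^{y-1}-2)\}+\alpha_3w^y\log w,\qquad\alpha\ne0.
\]
As $w\to0$, we have $H=(\alpha_1-2\alpha_2)w+\alpha_3w^y\log w+\alpha_2yw^y+O(w^2)$. So $H\not\equiv0$.

Let $E$ be the span of $w^{-y},w^{1-y},w^{-1},1$. Then $w^{-y}H=sA+\alpha_3\log w$ with $A\in E$. Let $\vartheta=w\,d/dw$, which preserves $E$. The operator $\mathcal D=\vartheta(\vartheta+1)(\vartheta+y-1)(\vartheta+y)$ annihilates $E$. By Leibniz's rule,
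\[
\mathcal D(w^{-y}H)=\sum_{k=1}^4(\vartheta^ks)A_k+\text{constant},\qquad A_k\in E.
\]
Since $\vartheta s=w/(1-w)$, each $(1-w)^4\vartheta^ks$ is a combination of $w,\dots,w^4$. So $(1-w)^4\mathcal D(w^{-y}H)$ is a combination of the ten powers $w^{1-y},\dots,w^{5-y},1,\dots,w^4$. By (Z1) and (Z2) in the variable $\log w$, the function $H$ has at most $9+4=13$ zeros.

\emph{Condition {\rm(A3)}.} Let $H(s)=\alpha_1s+\alpha_2s^y+\alpha_3g_j(s)$ with $\alpha\ne0$. Since $g_j(s)\sim s^j\log s$ at $0$, we have $H\not\equiv0$. Put
\begin{align*}
H_1&=(e^s-1)^{j+1}\,\partial\{H/(e^s-1)^j\}\\
&=(\alpha_1+\alpha_2ys^{y-1})(e^s-1)-je^s(\alpha_1s+\alpha_2s^y)+\alpha_3(e^s-1)^j .
\end{align*}
The operator $\partial(\partial-1)^2(\partial-2)$ annihilates $1$, $e^s$, $se^s$ and $e^{2s}$. It maps $H_1$ to $s^{y-5}\{P(s)+e^sR(s)\}$, with polynomials $P$, $R$ of degree at most $3$. By (Z1) and (Z2), $H_1$ either has at most $7+4$ zeros or vanishes identically. In the first case $H$ has at most $12$ zeros, and in the second it has none.
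\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:id}(b)]
We use the dimension count behind the $2r+1$ theorem of \citet{sontag}. Let $f(z,\lambda)$ be real analytic, with $z\in\R^k$ and $k<m$. Consider the points $(z,\lambda_1,\dots,\lambda_m)$ such that $f(z,\cdot)\not\equiv0$ and $f(z,\lambda_i)=0$ for all $i$. Each $\lambda_i$ is a simple zero of some derivative $\partial_\lambda^{n_i}f(z,\cdot)$. For fixed $(n_1,\dots,n_m)$, this condition defines a manifold of dimension $k$, by the implicit function theorem. The projection of these countably many manifolds to $\R^m$ is a null set.

A failure of (A1) with $p'$ regular, of (A2), or of (A3) gives such a point with $k=6$. Here $z=(p,p')$ or $z=(p,\alpha)$, where $\alpha\in\R^3$ holds the coefficients of a linear relation. In each case $f(z,\cdot)\not\equiv0$ by part (a). If $p$ is fixed, then $k=3$. Degenerate $p'$ are again covered by Lemma \ref{lem:elem}.
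\end{proof}

From now on we write $T=T(t)=\int_0^te^{-bu}du$, so that $1-e^{-bt}=bT$. For $j=1,2$ we have $D_y(v)=v^j+(1-v)^y-(1-v)^j$. Hence
\begin{equation}\label{eq:fac}
S_p(t)=e^{-(\gamma+jb)t}\{1+e^{jbt}(b^yT^y-b^jT^j)\},\qquad j=1,2.
\end{equation}

\begin{proof}[Proof of Proposition \ref{prop:id}(c)]
By Lemma \ref{lem:elem}, the map $\Psi(\mu,A,B)=\LL_\mu(1+At^2-Bt^2\log t)$ is a diffeomorphism near $(\frac32,0,0)$. Let $\mu$ be near $\frac32$ and let $(u,\zeta)$ range over a compact subset of $\R\times(0,\infty)$. For large $n$, define $p$ by
\[
b=e^{-n-u},\qquad y=2-\delta,\qquad\delta=\zeta/n^2,\qquad\gamma+2b=\mu .
\]
Then $\theta_X=\gamma/(1-b)\in(1,2)$. In \eqref{eq:fac} with $j=2$, replacing $e^{2bt}$ by $1$ and $T$ by $t$ changes $M(p)$ by $O(b^{y+1})$. Also $t^y=t^2-\delta t^2\log t+O(\delta^2(1+t)^3)$, and $b=o(\delta^2)$. Therefore
\[
\Psi^{-1}(M(p))=(\mu,A,B)+O(\delta B),\qquad A=b^y-b^2,\qquad B=\delta b^y .
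\]
As $n\to\infty$, we have $n^2e^{2n}B\to\zeta e^{-2u}$ and
\[
A/B=(1-b^\delta)/\delta=n+u-\zeta/2+O(1/n).
\]
The error $O(\delta B)$ changes this ratio by $O(1/n)$.

Compose $\Psi^{-1}\circ M$ with the diffeomorphism $(\mu,A,B)\mapsto(\mu,\,n^2e^{2n}B,\,A/B-n)$ of $\{B>0\}$ onto its image. The resulting maps $\Gamma_n(\mu,u,\zeta)$ converge uniformly to
\[
\Gamma(\mu,u,\zeta)=(\mu,\ \zeta e^{-2u},\ u-\zeta/2).
\]
Consider the two points $(\frac32,\zeta/2,\zeta)$ with $\zeta=\log2$ and $\zeta=\log4$. Both have image $(\frac32,\frac12\log2,0)$ under $\Gamma$, and the Jacobian $(\zeta-1)e^{-2u}$ is nonzero at both. Take small balls around them, with disjoint ranges of $u$. For large $n$, the map $\Gamma_n$ has nonzero Brouwer degree at this value on each ball. This gives $p$ and $p'$ with $b\ne b'$ and $M(p)=M(p')$.

Now fix $n$ and $p$. The degree of $M-M(p)$ at $0$ on the second ball is nonzero, and it is unchanged by a small perturbation of $\Lambda$. This proves the last assertion.
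\end{proof}

\section{Proofs of Lemmas \ref{lem:exp} and \ref{lem:stab}}

\begin{proof}[Proof of Lemma \ref{lem:exp}]
Suppose first that $b>0$ and $y=j\in\{1,2\}$. Take $\mu_n=\gamma_n+jb_n$. In the coordinates $(b,\gamma+jb,y)$, the map $M$ is smooth. The braces in \eqref{eq:fac} equal $1$ at $y=j$, and their $y$-derivative there is $g_j(bt)$. Integrating in $y$ from $j$ to $y_n$ gives the result.

Now let $b_n\to0$. If $p_n$ is degenerate and $n$ is large, then $\sigma_n=0$ and we take $\mu_n=\tau_n$. So we may assume that $p_n$ is regular. Let $T_n$ be the function $T$ for $b_n$. We have $0<T_n\le t$ and $T_n\to t$. Moreover,
\[
|T_n^{y_n}-T_n^j|\le C|y_n-j|(1+t)^3,\qquad j=1,2.
\]

If $y>1$, use \eqref{eq:fac} with $j=2$ and $\mu_n=\gamma_n+2b_n$. Write
\[
b_n^{y_n}T_n^{y_n}-b_n^2T_n^2=\sigma_nT_n^{y_n}+b_n^2(T_n^{y_n}-T_n^2).
\]
Since $\sigma_n\ge(2-y_n)b_n^2\log(1/b_n)$, the last term is $o(\sigma_n)(1+t)^3$. Dominated convergence gives the result.

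If $y=1$, use \eqref{eq:fac} with $j=1$. With $\beta_n=b_n-b_n^{y_n}\in[0,b_n]$, the braces equal
\[
1-\beta_ne^{b_nt}T_n+\sigma_ne^{b_nt}\,\frac{T_n^{y_n}-T_n}{y_n-1}.
\]
The fraction tends to $t\log t$. Also $1-\beta_ne^{b_nt}T_n=e^{-\beta_nt}+O(\beta_nb_nt^2e^{b_nt})$, and
\[
\beta_nb_n\le(y_n-1)b_n^2\log(1/b_n)=o(\sigma_n).
\]
Dominated convergence gives the result with $\mu_n=\gamma_n+b_n+\beta_n$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:stab}]
Suppose the lemma is false. Then there are $p_n\to p$ and $p_n'\to p'$ such that, with $q_n=b_n^{y_n}$,
\begin{equation}\label{eq:contra}
\Delta_n\le q_n/n,\qquad|\log(b_n'/b_n)|>n\log(e/b_n)\Delta_n/q_n .
\end{equation}
Here $|\log0|=\infty$. By continuity, $M(p)=M(p')$.

If $b>0$, then $p$ is regular, and $p'=p$ by (A1). By (A2), $|b_n-b_n'|\le C\Delta_n$ for large $n$. This contradicts \eqref{eq:contra}.

So $b=0$. By Lemma \ref{lem:elem}, $p'$ is degenerate, and then $\tau'=\tau$. Apply Lemma \ref{lem:exp} to both sequences, and let $\varphi$ be the function it attaches to $p'$. Then
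\begin{align*}
M(p_n)-M(p_n')={}&(\mu_n'-\mu_n)\{\LL_\tau t+o(1)\}\\&+\sigma_n\{\LL_\tau t^y+o(1)\}-\sigma_n'\{\LL_\tau\varphi+o(1)\}.
\end{align*}
As $y<2$, we have $\sigma_n\sim q_n$, so the left-hand side is $o(\sigma_n)$. The three limit vectors are therefore linearly dependent. Condition (A3), at the regular point $(b',\tau,y)$, excludes $b'>0$. Lemma \ref{lem:elem} then excludes $y'\ne y$. Thus $\varphi=t^y$. The independence of $\LL_\tau t$ and $\LL_\tau t^y$ now forces $\sigma_n'\sim\sigma_n$. Hence $q_n':=(b_n')^{y_n'}\sim q_n$.

Now use the coordinates $(\mu,q,y)$, where $\mu=\gamma+2b$ and $b=q^{1/y}$. By \eqref{eq:fac},
\[
S_p(t)=e^{-\mu t}\{1+e^{2bt}(qT^y-b^2T^2)\}.
\]
The derivative of the braces in $b$, with the displayed $q$ and $y$ held fixed, is $O(b(1+t)^3e^{2bt})$. We also have $\partial_qb=b/(yq)$ and $\partial_yb=b\log(1/b)/y$. On the segment joining $p_n$ to $p_n'$ in these coordinates, $q\sim q_n$ and $b^2\log(1/b)=o(q)$. So, uniformly on that segment,
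\[
\partial_\mu M\to-\LL_\tau t,\qquad\partial_qM\to\LL_\tau t^y,\qquad q_n^{-1}\partial_yM\to\LL_\tau(t^y\log t).
\]
These limits are independent by Lemma \ref{lem:elem}. Integrating along the segment gives
\[
|q_n'-q_n|+q_n|y_n'-y_n|\le C\Delta_n .
\]
Since $\log b=y^{-1}\log q$, we conclude that
\[
|\log(b_n'/b_n)|\le|\log(q_n'/q_n)|+|y_n'-y_n|\,|\log q_n|\le C\log(e/b_n)\Delta_n/q_n .
\]
This contradicts \eqref{eq:contra}.
\end{proof}

\section{Proof of Lemma \ref{lem:emp}}

Fix $h$ and $\lambda$. Write $U_{h,i}=(U_{i1},U_{i2})$, and let $\widehat U_{ij}$ be the corresponding ranks divided by $N+1$.

\emph{The exponential moment.} We start from
\[
Q_\lambda(u_1,u_2)=\frac12\int_0^1|\one\{u_1\le u\}-\one\{u_2\le u\}|\,\lambda u^{\lambda-1}du .
\]
Let $B_0(u)$ be the centred sample mean of $|\one\{U_{i1}\le u\}-\one\{U_{i2}\le u\}|$. For $j=1,2$, let $B_j(u)$ be the centred sample mean of $\one\{U_{ij}\le u\}$.

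The sets $\{i:U_{ij}\le u\}$ and $\{i:\widehat U_{ij}\le u\}$ are nested, and the size of the second is within $1$ of $Nu$. So they differ in at most $N|B_j(u)|+1$ elements. It follows that
\[
\frac{|\varepsilon_{h,\lambda}|}2\le\int_0^1\frac{|B_0(u)|+|B_1(u)|+|B_2(u)|+2/N}4\,\lambda u^{\lambda-1}du .
\]
Hoeffding's inequality gives $\PP(NB_j(u)^2>r)\le2e^{-2r}$, so $\E e^{NB_j(u)^2}\le3$. By Jensen's inequality, for $N\ge4$,
\[
\E\exp(N\varepsilon_{h,\lambda}^2/4)\le(9+e^{4/N})/4\le3 .
\]
Since $\xi^2$ is a convex combination of the $N\varepsilon_{h,\lambda}^2$, Jensen's inequality also gives $\E e^{\xi^2/4}\le3$.

\emph{The linear expansion.} We follow the classical linearization of rank statistics \citep{rsz}; see \citet{ngcd} for earlier limit theory for madograms.

We have $\delta_N:=\max_{i,j}|\widehat U_{ij}-U_{ij}|=O_\PP(N^{-1/2})$. As $\lambda\ge1$, the function $Q_\lambda$ is Lipschitz, and its gradient is uniformly continuous on each side of the diagonal. The diagonal has probability zero, so the proportion of indices with $|U_{i1}-U_{i2}|\le2\delta_N$ tends to zero in probability. Hence
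\[
\widehat\nu_\lambda(h)=\frac1N\sum_iQ_\lambda(U_{h,i})+\frac1N\sum_{i,j}\partial_jQ_\lambda(U_{h,i})(\widehat U_{ij}-U_{ij})+o_\PP(N^{-1/2}).
\]
Up to $O(1/N)$, the second sum equals
\[
\frac1{N^2}\sum_{i,k}\sum_j\partial_jQ_\lambda(U_{h,i})(\one\{U_{kj}\le U_{ij}\}-U_{ij}).
\]
This is a $V$-statistic with a bounded kernel, which has conditional mean zero given $U_{h,i}$ when $k\ne i$. It differs from its Hoeffding projection by $O_\PP(1/N)$. That projection is the sample mean of the last term of $\psi_{h,\lambda}$. \qed

\begin{thebibliography}{99}

\bibitem[Abu-Awwad et~al.(2017)]{amr17}
A.-F. Abu-Awwad, V. Maume-Deschamps and P. Ribereau. Censored pairwise likelihood-based tests for mixing coefficient of spatial max-mixture models. arXiv:1712.02990, 2017.

\bibitem[Abu-Awwad et~al.(2018)]{amr18}
A.-F. Abu-Awwad, V. Maume-Deschamps and P. Ribereau. A model-free selection criterion for the mixing coefficient of spatial max-mixture models. arXiv:1801.00981, 2018.

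\bibitem[Abu-Awwad et~al.(2020)]{amr20}
A.-F. Abu-Awwad, V. Maume-Deschamps and P. Ribereau. Fitting spatial max-mixture processes with unknown extremal dependence class: an exploratory analysis tool. \emph{TEST} 29, 2020.

\bibitem[Ahmed et~al.(2017)]{ahmed}
M. Ahmed, V. Maume-Deschamps, P. Ribereau and C. Vial. A semi-parametric estimation for max-mixture spatial processes. arXiv:1710.08120, 2017.

\bibitem[Bacro et~al.(2016)]{bgt}
J.-N. Bacro, C. Gaetan and G. Toulemonde. A flexible dependence model for spatial extremes. \emph{J. Statist. Plann. Inference} 172:36--52, 2016.

\bibitem[Bel et~al.(2008)]{bbl}
L. Bel, J.-N. Bacro and C. Lantu\'ejoul. Assessing extremal dependence of environmental spatial fields. \emph{Environmetrics} 19:163--182, 2008.

\bibitem[Cooley et~al.(2006)]{cnp}
D. Cooley, P. Naveau and P. Poncet. Variograms for spatial max-stable random fields. In \emph{Dependence in Probability and Statistics}, 373--390. Springer, 2006.

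\bibitem[de~Haan(1984)]{dehaan}
L. de Haan. A spectral representation for max-stable processes. \emph{Ann. Probab.} 12:1194--1204, 1984.

\bibitem[Hall and Welsh(1984)]{hallw}
P. Hall and A. H. Welsh. Best attainable rates of convergence for estimates of parameters of regular variation. \emph{Ann. Statist.} 12:1079--1084, 1984.

\bibitem[Huser and Wadsworth(2020)]{hw}
R. Huser and J. L. Wadsworth. Advances in statistical modeling of spatial extremes. arXiv:2007.00774, 2020.

\bibitem[Karlin(1968)]{karlin}
S. Karlin. \emph{Total Positivity}. Stanford University Press, 1968.

\bibitem[Khovanskii(1991)]{khov}
A. G. Khovanskii. \emph{Fewnomials}. American Mathematical Society, 1991.

\bibitem[Lalancette et~al.(2021)]{lev}
M. Lalancette, S. Engelke and S. Volgushev. Rank-based estimation under asymptotic dependence and independence, with applications to spatial extremes. \emph{Ann. Statist.} 49:2552--2576, 2021.

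\bibitem[Marshall and Olkin(1967)]{mo}
A. W. Marshall and I. Olkin. A multivariate exponential distribution. \emph{J. Amer. Statist. Assoc.} 62:30--44, 1967.

\bibitem[Naveau et~al.(2009)]{ngcd}
P. Naveau, A. Guillou, D. Cooley and J. Diebolt. Modelling pairwise dependence of maxima in space. \emph{Biometrika} 96:1--17, 2009.

\bibitem[Resnick(1987)]{res}
S. I. Resnick. \emph{Extreme Values, Regular Variation, and Point Processes}. Springer, 1987.

\bibitem[Ruymgaart et~al.(1972)]{rsz}
F. H. Ruymgaart, G. R. Shorack and W. R. van Zwet. Asymptotic normality of nonparametric tests for independence. \emph{Ann. Math. Statist.} 43:1122--1135, 1972.

\bibitem[Sontag(2002)]{sontag}
E. D. Sontag. For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification. \emph{J. Nonlinear Sci.} 12:553--583, 2002.

\bibitem[Tsybakov(2009)]{tsy}
A. B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.

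\bibitem[Wadsworth and Tawn(2012)]{wt}
J. L. Wadsworth and J. A. Tawn. Dependence modelling for spatial extremes. \emph{Biometrika} 99:253--272, 2012.

\end{thebibliography}

\end{document}
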